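\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\rm TV}}

\begin{document}
\title{Local Algorithms for Bayesian Image Restoration\\ at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent work on diffusion models asks when the Bayes denoiser of an image distribution can be computed from a small window around each pixel. A related question goes back to Geman and Geman (1984): how fast does the Gibbs sampler restore a noisy image under a Markov random field prior? For discrete priors, the known bounds giving exponential locality or rapid mixing assume high temperature or weak noise.

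We remove both assumptions for \emph{attractive} priors on the two-dimensional grid. The prior may have finitely many gray levels, bounded finite-range interactions of any order and any strength, and arbitrary external fields. An image with $n$ pixels is drawn from the prior, and each pixel is observed through noise of any fixed strength. We prove that:
\begin{itemize}
\item at every pixel, the posterior computed in a window of radius $r$, with any boundary condition, is within $Ce^{-cr}$ of the true posterior in expectation;
\item the conditional mutual information between a noisy pixel and the noisy image outside its window decays exponentially in $r$;
\item with high probability the Gibbs sampler mixes from every start in $n\exp((\log n)^{1/2+o(1)})$ steps, and the exponent $1/2$ cannot be improved.
\end{itemize}
The results hold at critical points and at phase coexistence, where the prior itself has long-range correlations.
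\end{abstract}

\section{Introduction}

This paper concerns two local procedures for removing noise from an image: inference inside a window, and the Gibbs sampler.

In the Bayesian formulation of Geman and Geman \cite{GG}, the image is a sample from a Markov random field and its pixels are corrupted independently. The standard priors are attractive, meaning that they favor agreement between nearby pixels. For the Ising prior, the most likely image can be found by a minimum cut \cite{GPS}. Minimizing the expected number of wrong pixels requires the posterior marginals instead \cite{MMP}, and these appear to be harder. On general graphs with worst-case data, approximating them is equivalent to approximately counting independent sets in bipartite graphs \cite{GJ}. The fastest published algorithm for that problem takes time $\exp(\widetilde O(n^{1/3}))$ \cite{LY}.

We show that in two dimensions, when the data come from the model, the simplest local algorithms already compute these marginals.

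\subsection{Local algorithms for denoising}

A local denoiser estimates each pixel from the observations near it. Such denoisers serve as a model of convolutional diffusion models \cite{KG}. Gottwald, Liu, Marzouk, Reich and Tong \cite{GLMRT} prove exponential locality for Markov fields under log-concavity assumptions. Hu, Liu, Zhang and Gao \cite{HLZG} measure locality by the \emph{Markov length}, the decay length of a conditional mutual information of the noisy image. They give evidence that it can diverge at an intermediate noise level. For Gibbs distributions, Zhang and Gopalakrishnan obtain locality at high temperature \cite{ZG1} and at weak noise \cite{ZG2}.

Outside these regimes the results are qualitative. Rebeschini and van Handel \cite{RvH} show that monotone random fields pass their mixing property on to the posterior. El Alaoui and Montanari \cite{EM} show that on amenable graphs local marginals are accurate on average over the vertices, for almost every rate at which true labels are revealed.

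Guarantees for the Gibbs sampler in image restoration have similar limits. They assume spatial mixing \cite{FMS}, or an interaction that is weak in absolute terms or relative to the data \cite{Gibbs}.

\subsection{Ferromagnets in disordered fields}

The posterior is a ferromagnet in an external field determined by the data. For pairwise Ising models, an inequality of Ding, Song and Sun \cite{DSS} gives exponential decay of correlations for every field, throughout the high-temperature phase.

At low temperature, the closest results are those of Ding and Xia \cite{DX} and of Aizenman, Harel and Peled \cite{AHP}. They prove exponential decay for the homogeneous nearest-neighbor Ising model on $\Z^2$ in an i.i.d.\ Gaussian field. For i.i.d.\ fields, El Alaoui, Eldan, Gheissari and Piana \cite{EEGP} derive algebraic relaxation of the Gibbs sampler from weak spatial mixing, and relaxation time $n^{o(1)}$ from strong spatial mixing. These theorems do not apply to restoration. The field there is a noisy copy of a sample from the prior, so it inherits the long-range correlations of the prior.

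\subsection{Restoration at low temperature and high noise}

The remaining regime is the one in which the prior matters most, and it leads to the following question.

\begin{quote}
\emph{When the interactions are strong and each observation is only weakly informative, do local algorithms still compute the posterior?}
\end{quote}

We answer yes for all attractive priors on $\Z^2$ with bounded finite-range interactions. We assume no translation invariance, no symmetry between labels, and no mixing property of the prior. To our knowledge, neither exponential locality nor polynomial mixing was previously known in this generality.

\section{Model and main results}

\subsection{Model}

Let $\Lambda\subset\Z^2$ be a set of $n$ pixels, with distances measured in the maximum norm. An image is a labeling $x\in\{0,\dots,q\}^\Lambda$, and images are ordered coordinatewise. Fix an integer $R\ge1$ and a real $J>0$. Let $B(v,r)$ be the set of pixels of $\Lambda$ within distance $r$ of $v$. Let $\partial U$ be the set of pixels of $\Lambda\setminus U$ within distance $R$ of $U$.

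\begin{definition}
A prior $\pi$ is \emph{$(R,J)$-attractive} if
\[
\pi(x)\propto\exp\Big(\sum_A\psi_A(x_A)\Big),
\]
where $A$ ranges over nonempty subsets of $\Lambda$ of diameter at most $R$, each $\psi_A$ is real-valued and supermodular, and
\[
\sum_{A\ni u,\ |A|\ge2}(\max\psi_A-\min\psi_A)\le J\qquad\text{for all }u\in\Lambda .
\]
\end{definition}

Supermodular means $\psi(x\vee x')+\psi(x\wedge x')\ge\psi(x)+\psi(x')$. The single-pixel terms $\psi_u$ are unrestricted. Examples include ferromagnetic Ising models with arbitrary fields, and gray-level priors that penalize a convex function of $x_u-x_v$, such as total variation.

We draw $X\sim\pi$. Given $X$, the observations $Y_u$ are independent with densities $w(\cdot\mid X_u)$.

\begin{definition}
The channel $w$ is \emph{$\kappa$-informative}, for $\kappa>0$, if there is a function $g$ with values in $[0,1]$ such that $\phi(a)=\E[g(Y_u)\mid X_u=a]$ satisfies $\phi(a+1)-\phi(a)\ge\kappa$ for $0\le a<q$.
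\end{definition}

Flipping a binary label with probability $\alpha<1/2$ gives $\kappa=1-2\alpha$. Gaussian noise of any variance is $\kappa$-informative for some $\kappa$. So is erasure, or replacement by a uniform label, with any probability below one.

Let $\mu$ be the law of $X$ given $Y$, and let $\mu_v$ be its marginal at $v$. Throughout, $C$ and $c$ are positive constants that depend only on $(q,R,J,\kappa)$ and may change from line to line.

\subsection{The window estimator and the Gibbs sampler}

For $U\subset\Lambda$ and a labeling $\xi$ of $\Lambda\setminus U$, define
\begin{equation}\label{eq:spec}
\mu_U^\xi(x_U)\propto\prod_{u\in U}w(Y_u\mid x_u)\,\exp\Big(\sum_{A\cap U\ne\emptyset}\psi_A(x_{A\cap U},\xi_{A\setminus U})\Big).
\end{equation}
This is the law of $X_U$ given $Y_U$ and $X_{\Lambda\setminus U}=\xi$. It depends only on $Y_U$ and $\xi_{\partial U}$. Its marginal at $v$ is denoted $\mu^\xi_{U,v}$.

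The \emph{window estimator} $\hat X_v^r$ is the most likely label under $\mu^\xi_{B(v,r),v}$, for an arbitrary $\xi$. It uses only the data and the potentials near $v$.

One step of the \emph{Gibbs sampler} picks a uniform pixel $u$ and redraws its label from $\mu^x_{\{u\}}$, where $x$ is the current image. Let $t_{\rm mix}(Y)$ be the number of steps needed to come within total variation distance $1/4$ of $\mu$ from every initial image.

\subsection{Main results}

In the next two theorems, $\Lambda$ is any finite subset of $\Z^2$, the prior is $(R,J)$-attractive, and the channel is $\kappa$-informative.

\begin{theorem}\label{thm:local}
For every $v\in\Lambda$ and every integer $r\ge1$, with $B=B(v,r)$,
\begin{align}
\E\max_\xi\tv{\mu^\xi_{B,v}-\mu_v}&\le Ce^{-cr},\label{eq:local}\\
I\big(Y_v;Y_{\Lambda\setminus B}\mid Y_{B\setminus\{v\}}\big)&\le Ce^{-cr}.\label{eq:cmi}
\end{align}
In particular, $\Prob\{\hat X^r_v\ne X_v\}$ exceeds the Bayes error at $v$ by at most $2Ce^{-cr}$.
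\end{theorem}

For Gaussian noise of variance $\sigma^2$, coordinate $v$ of the score of $Y$ is $(\E[X_v\mid Y]-Y_v)/\sigma^2$. Thus \eqref{eq:local} shows that the score is exponentially local at each noise level. By \eqref{eq:cmi}, the Markov length around a pixel does not diverge at any finite $\sigma$.

\begin{theorem}\label{thm:mix}
Let $n\ge3$. With probability at least $1-C/n$ over $Y$,
\[
t_{\rm mix}(Y)\le n\exp\big(C\sqrt{\log n\,\log\log n}\big).
\]
On the same event, coupling from the past returns an exact sample of $\mu$, and its expected number of updates obeys the same bound.
\end{theorem}

The power of $\log n$ in the exponent is optimal for this class.

\begin{proposition}\label{prop:lower}
Let $q=R=1$, let $J$ be a sufficiently large constant, and erase each label with probability $1/2$. There are $(R,J)$-attractive priors on square grids for which $t_{\rm mix}(Y)\ge n\exp(c\sqrt{\log n})$ with probability $1-o(1)$.
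\end{proposition}

\subsection{Proof ideas}

\begin{itemize}
\item We compare the local estimator with an oracle that sees the true labels outside the window, as was done for block models in \cite{MNS,MX}. To bound the advantage of the oracle, we grow the disagreement between two posterior samples outward from $v$, following van den Berg and Maes \cite{vdBM}. Attractiveness keeps the two samples ordered.
\item Each sample has the same joint law with $Y$ as the true image. Hence the sum of its labels over a fixed set $A$, after applying $\phi$, can be read from $Y$ up to $O(\sqrt{|A|})$. Two \emph{ordered} samples therefore differ at only $O(\ell)$ pixels of an $\ell\times\ell$ square, at any temperature.
\item A disagreement that crosses the square with $O(\ell)$ pixels must often be thin. Each time it is thin, it has a constant chance of dying out. A count of paths of squares then gives exponential decay. Setting the size of a crossing against fluctuations of order $\ell$ is an idea from \cite{DX,AHP}, where the size is bounded through tortuosity estimates.
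\item An arbitrary boundary condition is not typical. We show that halfway into the window it looks typical up to a likelihood ratio $e^{O(\sqrt r)}$, which the exponential decay absorbs.
\item For the Gibbs sampler, we enclose each pixel in a small set whose boundary has little influence on it. We then combine the cutwidth bound of \cite{BKMP} with a recursion of Martinelli and Olivieri \cite{MO}. Slowdowns of a similar form, caused by rare regions, appear for disordered magnets in \cite{CMM}.
\end{itemize}

\subsection{Conjectures and open problems}

Our proof is two-dimensional. In $\Z^d$ the fluctuations in a box have order $\ell^{d/2}$, which for $d\ge3$ is enough to hide a crossing.

\begin{conjecture}
Theorem~\ref{thm:local} holds on $\Z^d$ for every $d$.
\end{conjecture}

The decay length $1/c$ that we obtain is exponential in $1/\kappa$, and we do not know whether it can be made polynomial. We also use that the image is drawn from the prior and that the noise acts on each pixel separately. Misspecified priors and blur remain open.

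\subsection{Paper outline}

Section~\ref{sec:basic} collects the properties of posteriors that we need. Sections~\ref{sec:typical} and~\ref{sec:arbitrary} treat typical and arbitrary boundaries and prove Theorem~\ref{thm:local}. Section~\ref{sec:mix} proves Theorem~\ref{thm:mix} and Proposition~\ref{prop:lower}.

\section{Inference problems with boundary information}\label{sec:basic}

Let $\lambda_u$ be the law on $\{0,\dots,q\}$ with $\lambda_u(a)\propto w(Y_u\mid a)e^{\psi_u(a)}$. The \emph{quantile coupling} of two laws on $\{0,\dots,q\}$ applies both inverse distribution functions to one uniform variable. If the laws are stochastically ordered, then so are the two samples.

\begin{lemma}\label{lem:basic}
Fix $Y$ and $U\subset\Lambda$.
\begin{enumerate}
\item[(a)] If $\xi\ge\xi'$, then $\mu_U^\xi$ stochastically dominates $\mu_U^{\xi'}$.
\item[(b)] If $\xi$ and $\xi'$ differ at no more than $k$ pixels of $\partial U$, then $\mu_U^\xi\le e^{2Jk}\mu_U^{\xi'}$.
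\item[(c)] For all $u\in U$ and all $\xi$, we have $e^{-J}\lambda_u\le\mu^\xi_{U,u}\le e^J\lambda_u$.
\end{enumerate}
The same holds if some pixels are unobserved, so that their factors $w$ are omitted.
\end{lemma}

\begin{proof}
For $U=\{u\}$, supermodularity makes $\mu_U^\xi(a)/\mu_U^{\xi'}(a)$ nondecreasing in $a$ on the common support, which gives (a). For general $U$, run Gibbs samplers in $U$ with boundary conditions $\xi$ and $\xi'$ from a common start, using the quantile coupling. They remain ordered and converge to the two laws. This is Holley's argument \cite{Holley}.

In (b), the exponent in \eqref{eq:spec} changes by at most $Jk$, and hence so does the logarithm of the normalizing constant.

For $U=\{u\}$, (c) holds because the terms with $|A|\ge2$ vary by at most $J$ in total. For general $U$, the marginal is a mixture of such laws.
\end{proof}

Write $+$ and $-$ for the constant labelings $q$ and $0$. For $v\in U$, let
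\[
\delta_v(U)=\sum_a a\,\big(\mu^+_{U,v}(a)-\mu^-_{U,v}(a)\big)\in[0,q].
\]
This measures the influence of the boundary on $v$, and it is a function of $Y_U$.

\begin{lemma}\label{lem:sandwich}
Let $v\in U\subset W\subset\Lambda$.
\begin{enumerate}
\item[(a)] $\tv{\mu^\xi_{U,v}-\mu_v}\le\delta_v(U)$ for all $\xi$, and $\delta_v(W)\le\delta_v(U)$.
\item[(b)] If $\partial U\subset W$, then $\delta_v(W)\le q\sum_{u\in\partial U}\delta_u(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The laws $\mu_v$ and $\mu^\pm_{W,v}$ are mixtures of the laws $\mu^\xi_{U,v}$. By Lemma~\ref{lem:basic}(a), every such mixture has tail probabilities between those of $\mu^-_{U,v}$ and $\mu^+_{U,v}$. So for two mixtures $P$ and $P'$,
\[
\sum_{a=1}^q|P\{x_v\ge a\}-P'\{x_v\ge a\}|\le\delta_v(U).
\]
The left side bounds both the total variation distance and the difference of the means. This proves (a).

For (b), take an ordered coupling of $\mu_W^+$ and $\mu_W^-$. The samples differ on $\partial U$ with probability at most $\sum_{u\in\partial U}\delta_u(W)$. Under both laws, the conditional mean of $x_v$ given $x_{\partial U}$ is the same function, with values in $[0,q]$.
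\end{proof}

The next lemma is the only place where we use that the channel is informative.

\begin{lemma}\label{lem:key}
Fix a nonempty set $A\subset\Lambda$ and $\Gamma\ge1$. Let $x,x'$ be random labelings such that almost surely $x\ge x'$ or $x\le x'$. Suppose that the laws of $(x_A,Y_A)$ and $(x'_A,Y_A)$ are each at most $\Gamma$ times the law of $(X_A,Y_A)$. Then for every $k>0$,
\[
\Prob\big\{x\text{ and }x'\text{ differ at $k$ or more pixels of }A\big\}\le4\Gamma\exp\Big(-\frac{\kappa^2k^2}{2|A|}\Big).
\]
\end{lemma}

\begin{proof}
Let $Z(x)=\sum_{u\in A}(g(Y_u)-\phi(x_u))$. Hoeffding's inequality, applied conditionally on $X$, gives $\Prob\{|Z(X)|\ge s\}\le2e^{-2s^2/|A|}$. If ordered labelings differ at $k$ or more pixels of $A$, then $|Z(x)-Z(x')|\ge\kappa k$. In that case one of $|Z(x)|$ and $|Z(x')|$ is at least $\kappa k/2$.
\end{proof}

\section{Optimality of local inference when the boundary is typical}\label{sec:typical}

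We first show that the true labels outside the window are of little use to an observer who sees the data inside it.

\begin{proposition}\label{prop:typical}
Let $B=B(v,r)$ and $B\setminus\{v\}\subset O\subset\Lambda$. Then
\[
\E\tv{\Prob\{X_v\in\cdot\mid Y_O,X_{\Lambda\setminus B}\}-\Prob\{X_v\in\cdot\mid Y_O\}}\le Ce^{-cr}.
\]
\end{proposition}

\subsection{Growing the disagreement}

Let $\nu$ be the law of $X$ given $Y_O$. In this section, the factors $w$ of pixels outside $O$ are omitted from \eqref{eq:spec} and from $\lambda_u$. Put $p=e^{-J}$, and give each pixel an independent coin $\omega_u$ that equals $1$ with probability $p$ and $0$ otherwise.

We construct two samples $x,x'$. First visit $v$, and draw $x_v$ and $x'_v$ independently from the marginal of $\nu$. Let $D_0=\{v\}$ if they differ, and $D_0=\emptyset$ otherwise.

If $D_t\neq\emptyset$, then round $t$ visits, in a fixed order, all unvisited pixels within distance $R$ of $D_t$. At such a pixel $u$, let $P$ and $P'$ be the conditional laws of its label under $\nu$, given the labels assigned so far in $x$ and in $x'$ respectively. By Lemma~\ref{lem:basic}(c), both are at least $p\lambda_u$.
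\begin{itemize}
\item If $\omega_u=1$, draw one label from $\lambda_u$ and assign it to both $x_u$ and $x'_u$.
\item If $\omega_u=0$, draw $(x_u,x'_u)$ from the quantile coupling of $\frac{P-p\lambda_u}{1-p}$ and $\frac{P'-p\lambda_u}{1-p}$.
\end{itemize}
Let $D_{t+1}$ be the set of pixels visited in round $t$ at which the labels differ. Once $D_t=\emptyset$, no unvisited pixel is within distance $R$ of a disagreement. The two conditional laws of the remaining labels then coincide, and we complete $x$ and $x'$ with a common sample. Thus $x$ and $x'$ differ exactly on the disjoint union $D=\bigcup_tD_t$.

The samples are ordered. Indeed, if the labels assigned so far are ordered, then $P$ and $P'$ are stochastically ordered in the same direction by Lemma~\ref{lem:basic}(a). Subtracting $p\lambda_u$ from both preserves this order.

Every label is drawn from the correct conditional law, at a pixel determined by the past. So given $(Y_O,x_v,x'_v)$, the samples have laws $\nu(\cdot\mid x_v)$ and $\nu(\cdot\mid x'_v)$. This has two consequences. First, $(x,Y_O)$ and $(x',Y_O)$ are both distributed as $(X,Y_O)$. Second, given $Y_O$, the pair $(x_v,x_{\Lambda\setminus B})$ has its joint law under $\nu$, while $(x_v,x'_{\Lambda\setminus B})$ has the product of the two marginals. The expected total variation distance between these two laws is the left side of Proposition~\ref{prop:typical}. It therefore suffices to prove
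\begin{equation}\label{eq:escape}
\Prob\{D\not\subset B\}\le Ce^{-cr}.
\end{equation}

\subsection{Thick crossings and thin crossings}

Choose a positive integer $K$ with $\kappa^2K^2/(288R^2)\ge140$, and put $p_*=p^{K(2R+1)^2}$. Then choose an even integer $m\ge4$ with
\begin{equation}\label{eq:m}
Km(1-p_*)^{m/2}\le e^{-140}.
\end{equation}
Let $\ell=mR$, and partition $\Z^2$ into a grid of $\ell\times\ell$ tiles. For a tile $Q$, let $Q^+$ be the concentric square of side $3\ell$. A family of tiles is \emph{separated} if their concentric squares of side $5\ell$ are disjoint.

A \emph{lineage} is a sequence $u_0,\dots,u_T$ with $u_t\in D_t$ and with consecutive members at distance at most $R$. Every pixel of $D$ is the end of a lineage. A tile $Q$ is \emph{crossed} if some lineage has $m+1$ consecutive members in $Q^+$. It is \emph{thick} if $|D\cap Q^+|\ge Km/2$.

\begin{lemma}\label{lem:thick}
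Fix a separated family of $M\ge1$ tiles, each with $Q^+\cap\Lambda\subset B$. The probability that all of them are thick is at most $4e^{-140M}$.
\end{lemma}

\begin{proof}
Let $A$ be the union of the sets $Q^+\cap\Lambda$, with $v$ removed. Then $A\subset O$ and $|A|\le9m^2R^2M$. If all the tiles are thick, then $|D\cap A|\ge KmM/2-1\ge KmM/4$. By Lemma~\ref{lem:key} with $\Gamma=1$, this has probability at most $4\exp(-\kappa^2K^2M/(288R^2))$.
\end{proof}

\begin{lemma}\label{lem:thin}
Fix a separated family of $M\ge1$ tiles. The probability that all of them are crossed and none is thick is at most $e^{-140M}$.
\end{lemma}

\begin{proof}
Call round $t$ a \emph{trial} for $Q$ if $1\le|D_t\cap Q^+|\le K$. The trial \emph{succeeds} if $\omega_u=1$ for every pixel $u$ visited in round $t$ within distance $R$ of $D_t\cap Q^+$. These pixels are determined before the round begins. There are at most $K(2R+1)^2$ of them, and their coins have not been examined. Different tiles of the family involve disjoint sets of coins. So given the past, the trials in one round succeed independently, each with probability at least $p_*$.

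Suppose that $Q$ is crossed by $u_s,\dots,u_{s+m}$ and is not thick. In each of the rounds $t=s,\dots,s+m-1$, the set $D_t\cap Q^+$ is nonempty. Fewer than $m/2$ of these sets have more than $K$ elements, so at least $m/2$ of these rounds are trials. Each such trial fails, because the samples disagree at $u_{t+1}$. Also, $Q$ has fewer than $Km$ trials in total. Numbering them chronologically, we find an index $j_Q\le Km$ such that trials $j_Q,\dots,j_Q+m/2-1$ all take place and fail.

Now fix an index $j_Q$ for every tile of the family, and mark the corresponding $Mm/2$ trials. Let $Z_t=0$ if some marked trial has succeeded before round $t$. Otherwise let $Z_t=(1-p_*)^{-k}$, where $k$ is the number of marked trials before round $t$. By the first paragraph, $Z_t$ is a nonnegative supermartingale with $Z_0=1$. Hence all the marked trials take place and fail with probability at most $(1-p_*)^{Mm/2}$. Summing over the $(Km)^M$ choices of indices and using \eqref{eq:m} proves the lemma.
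\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:typical}]
By increasing $C$ we may assume $r\ge2\ell$. Let $N=\lfloor r/\ell\rfloor-1$ and $M=\lceil N/50\rceil$.

Suppose that $D\not\subset B$. Then some lineage runs from $v$ to a pixel at distance more than $r$, and it has more than $m$ steps. Any $m+1$ consecutive members that include a pixel of $Q$ lie in $Q^+$. So every tile that the lineage visits is crossed.

Consecutive members lie in tiles that are equal or touch at a side or corner. Erasing loops gives a self-avoiding path of at least $N$ crossed tiles, starting at the tile of $v$. The first $N$ of them satisfy $Q^+\cap\Lambda\subset B$, since $(N+1)\ell\le r$.

The tiling splits into $25$ separated classes, and each tile is either thick or not. So $M$ of these $N$ crossed tiles form a separated family in which all are thick or none is. The number of families that can arise in this way is at most $8^N2^N\le e^{139M}$. Lemmas~\ref{lem:thick} and~\ref{lem:thin} give $\Prob\{D\not\subset B\}\le5e^{-M}$, which proves \eqref{eq:escape}.
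\end{proof}

\section{Optimality of local inference when the boundary is arbitrary}\label{sec:arbitrary}

We prove the bound conditionally on the image outside the window. In Section~\ref{sec:mix} this will take the place of independence between distant windows.

\begin{proposition}\label{prop:arbitrary}
Let $B=B(v,r)$. Then $\E[\delta_v(B)\mid X_{\Lambda\setminus B}]\le Ce^{-cr}$.
\end{proposition}

\begin{proof}
We may assume $r\ge4R$. Condition throughout on $X_{\Lambda\setminus B}=\xi$. Fixing these labels in the potentials shows that $X_B$ has an $(R,J)$-attractive prior on $B$, with posterior $\mu_B^\xi$. Lemma~\ref{lem:key} and Proposition~\ref{prop:typical} apply to this model with the same constants.

Given $Y_B$, draw $x\sim\mu_B^+$ and $x'\sim\mu_B^\xi$ one pixel at a time, in order of decreasing distance from $v$. At each pixel use the quantile coupling of the two conditional laws, so that $x\ge x'$.

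Since $|\partial B|\le Cr$, Lemma~\ref{lem:basic}(b) gives $\mu_B^+\le e^{C_1r}\mu_B^\xi$ for a constant $C_1$. Apply Lemma~\ref{lem:key} with $A=B$ and $\Gamma=e^{C_1r}$, noting that $|B|\le9r^2$. For a sufficiently large constant $C_2$, the samples differ at fewer than $C_2r^{3/2}$ pixels, except with probability $4e^{-r}$.

Let $B_j=B(v,r-jR)$, and consider the shells $B_{j-1}\setminus B_j$ for $1\le j\le r/(2R)$. There are at least $r/(4R)$ of them. Let $\tau$ be the first $j$ whose shell contains at most $k=4RC_2\sqrt r$ disagreements. Such a $j$ exists except with probability $4e^{-r}$.

The event $\{\tau=j\}$ is determined by the labels drawn outside $B_j$. Given these labels, the laws of the two samples on $B_j$ are $\mu^x_{B_j}$ and $\mu^{x'}_{B_j}$. Since $\partial B_j\subset B_{j-1}\setminus B_j$, on this event the first law is at most $e^{2Jk}$ times the second. Summing over $j$, we obtain
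\begin{equation}\label{eq:transfer}
\E\,h(x,Y_B)\le e^{2Jk}\,\E\,h(x',Y_B)+4e^{-r}
\end{equation}
for every $h$ with values in $[0,1]$ that depends on the labeling only inside $B(v,r/2)$.

Let $r'=\lfloor r/2\rfloor-R$ and $B'=B(v,r')$. Let $\nu_v$ be the law of $X_v$ given $Y_{B'}$ in the conditioned model, and take
\[
h(x,Y_B)=\tv{\mu^x_{B',v}-\nu_v}.
\]
This depends on $x$ only through $\partial B'\subset B(v,r/2)$. The pair $(x',Y_B)$ is distributed as $(X_B,Y_B)$, so Proposition~\ref{prop:typical} gives $\E\,h(x',Y_B)\le Ce^{-cr'}$. Also, $\mu^+_{B,v}$ is the average of $\mu^x_{B',v}$ over $x\sim\mu_B^+$. By convexity and \eqref{eq:transfer},
\[
\E\tv{\mu^+_{B,v}-\nu_v}\le Ce^{2Jk-cr'}+4e^{-r}.
\]
Since $k=O(\sqrt r)$, the right side is at most $Ce^{-cr}$ after adjusting the constants. The same argument, with $x\le x'$, applies to $\mu^-_{B,v}$. Finally, $\delta_v(B)\le q\tv{\mu^+_{B,v}-\mu^-_{B,v}}$.
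\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Proposition~\ref{prop:arbitrary} and Lemma~\ref{lem:sandwich}(a) give \eqref{eq:local}. Choosing the mode of a law $P$ in place of the mode of $\mu_v$ increases the conditional error probability by at most $2\tv{P-\mu_v}$. This gives the claim about $\hat X^r_v$.

For \eqref{eq:cmi}, take $O=B\setminus\{v\}$. By data processing,
\[
I(Y_v;Y_{\Lambda\setminus B}\mid Y_O)\le H(X_v\mid Y_O)-H(X_v\mid Y_O,X_{\Lambda\setminus B}).
\]
Two laws on $q+1$ points at total variation distance $\epsilon$ have entropies that differ by at most $C\sqrt\epsilon$. Proposition~\ref{prop:typical} and Jensen's inequality finish the proof.
\end{proof}

\section{Mixing of the Gibbs sampler}\label{sec:mix}

We work in continuous time, with each pixel updated at rate one. All copies of the sampler share their update times and use the quantile coupling. By Lemma~\ref{lem:basic}(a), ordered copies remain ordered. We may assume that $n$ is large, since otherwise $1-C/n\le0$.

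\subsection{Mixing on small sets}

The following is the cutwidth argument of \cite{BKMP}, in a form that does not depend on the external fields.

\begin{lemma}\label{lem:small}
Let $W\subset\Lambda$ have $N$ pixels. For any $Y$, any $\xi$ and any start, the sampler in $W$ with boundary condition $\xi$ is at time $t$ within total variation distance
\[
Ne^{-t/2}+\exp\big(JN-te^{-C\sqrt N}\big)
\]
of $P=\mu_W^\xi$.
\end{lemma}

\begin{proof}
Cut the plane into horizontal strips of height $h=R+\lceil\sqrt N\rceil$. By averaging over the offset, we can arrange that at most $RN/h$ pixels of $W$ lie in the top $R$ rows of their strips. List $W$ as $u_1,\dots,u_N$, going through the strips upward and through each strip column by column. For every $i$, at most $b=RN/h+(R+1)h\le C\sqrt N$ of the first $i$ pixels are within distance $R$ of one of the last $N-i$.

The support of $P$ is a product set. For $x,y$ in the support, let $z^i$ agree with $y$ on the first $i$ pixels and with $x$ on the rest. Let $\bar z^i$ be the opposite combination. Only potentials that meet both parts are affected by this exchange, so
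\[
P(x)P(y)\le e^{2Jb}P(z^i)P(\bar z^i).
\]
Write $z^{u\to a}$ for $z$ with its label at $u$ replaced by $a$. For any function $f$, we expand $f(x)-f(y)$ along $z^0,\dots,z^N$ and apply Cauchy--Schwarz. Changing variables to $(z^{i-1},\bar z^{i-1})$ in the $i$th term gives
\[
\operatorname{Var}_Pf\le\frac N2e^{2Jb}\sum_{u\in W}\sum_{z,\bar z}P(z)P(\bar z)\big(f(z)-f(z^{u\to\bar z_u})\big)^2.
\]
By Lemma~\ref{lem:basic}(c), the law of $\bar z_u$ is at most $e^{2J}$ times the law used to update $u$ in $z$. So the spectral gap $\gamma$ is at least $N^{-1}e^{-2J(b+1)}$.

Except with probability $Ne^{-t/2}$, every pixel is updated by time $t/2$. Condition on any such schedule. Applying Lemma~\ref{lem:basic}(c) to the last update of each pixel, the state at time $t/2$ equals $z$ with probability at most $\prod_ue^J\lambda_u(z_u)$. The same lemma and the chain rule give $P(z)\ge\prod_ue^{-J}\lambda_u(z_u)$. Thus the density at time $t/2$ with respect to $P$ is at most $e^{2JN}$, and its $L^2(P)$ norm is at most $e^{JN}$. At time $t$, the conditional law is within $e^{JN-\gamma t/2}$ of $P$.
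\end{proof}

\subsection{Enclosing each pixel}

Put $L=\log n$.

\begin{lemma}\label{lem:enclose}
There is an integer $r\le CL$ such that, with probability at least $1-C/n$, the following hold for every $v\in\Lambda$:
\begin{enumerate}
\item[(a)] $\delta_v(B(v,r))\le n^{-3}$;
\item[(b)] there is a set $W\ni v$ with $|W|\le CL\log L$ and $\delta_v(W)\le L^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:arbitrary}, Markov's inequality and a union bound.

For (b), choose a radius $s\le C\log L$ at which the bound in Proposition~\ref{prop:arbitrary} is at most $L^{-20}$. Call $u$ \emph{bad} if $\delta_u(B(u,s))>L^{-10}$. This event depends only on the observations in $B(u,s)$. Given all labels and observations outside $B(u,s)$, it has probability at most $L^{-10}$. Hence $k$ given pixels at mutual distance more than $2s$ are all bad with probability at most $L^{-10k}$.

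Take $k=\lceil L/\log L\rceil$. Since $|B(v,L^2)|\le L^5$, this ball contains $k$ such bad pixels with probability at most $L^{-5k}\le n^{-5}$. We may therefore assume that, for every $v$, the bad pixels of $B(v,L^2)$ are covered by fewer than $k$ balls of radius $2s$. In particular, there are at most $CL\log L$ of them.

Let $U$ consist of $v$ and all pixels that can be reached from $v$ by steps of length at most $R$ onto bad pixels. Leaving $B(v,L^2)$ in this way would require at least $L^2/R-1$ bad pixels inside it, so $U\subset B(v,L^2)$. Let $W$ be the set of pixels within distance $R+s$ of $U$. It is covered by $k$ balls of radius $3s+R$, so $|W|\le CL\log L$.

No pixel $u\in\partial U$ is bad, and each has $B(u,s)\subset W$. By Lemma~\ref{lem:sandwich},
\[
\delta_v(W)\le q\sum_{u\in\partial U}\delta_u(B(u,s))\le q|W|L^{-10}\le L^{-8}.\qedhere
\]
\end{proof}

\subsection{From local to global mixing}

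\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Fix $Y$ satisfying Lemma~\ref{lem:enclose}. All expectations below are conditional on $Y$. Let $x^+(t)$ and $x^-(t)$ be the samplers on $\Lambda$ started from $+$ and $-$, and let
\[
\rho(t)=\max_v\E\,[x_v^+(t)-x_v^-(t)].
\]

On a set $W$, the chain $x^+$ lies below the sampler in $W$ with start and boundary condition $+$. The symmetric statement holds for $x^-$. Applying Lemma~\ref{lem:small} to the sets of Lemma~\ref{lem:enclose}(b), we find a time $t_0=\exp(C\sqrt{L\log L})$ with
\begin{equation}\label{eq:seed}
\rho(t_0)\le L^{-7}.
\end{equation}

Next we derive the recursion of \cite{MO}. Fix $v$, let $B=B(v,r)$, and let $x(t)$ be a stationary copy of the sampler. Let $F(z)$ be the expected label at $v$ after time $t$, starting from $z$. Let $G(z_B)$ be the same quantity for the sampler in $B$ with boundary condition $+$. Both functions are increasing, and $F(z)\le G(z_B)$. By the Markov property,
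\[
\E\,[x_v^+(2t)-x_v(2t)]=\E\,[F(x^+(t))-F(x(t))].
\]
The images $x^+(t)$ and $x(t)$ differ on $B$ with probability at most $|B|\rho(t)$. In that case the difference on the right is at most $\rho(t)$. Otherwise it is at most $G(x_B(t))-F(x(t))$, which is always nonnegative.

The marginal of $\mu$ on $B$ is dominated by $\mu_B^+$, and $\mu_B^+$ is stationary for the sampler that defines $G$. So $\E\,[G(x_B(t))-F(x(t))]$ is at most the mean of $\mu^+_{B,v}$ minus the mean of $\mu_v$. Adding the symmetric bound for $x^-$ and using Lemma~\ref{lem:enclose}(a) gives
\[
\rho(2t)\le a\rho(t)^2+n^{-3},\qquad a=2(2r+1)^2\le CL^2.
\]
Thus $\theta(t)=2a\rho(t)$ satisfies $\theta(2t)\le\max\{\theta(t)^2,4an^{-3}\}$. By \eqref{eq:seed}, $\theta(t_0)\le1/2$. By induction,
\[
\theta(2^jt_0)\le\max\{2^{-2^j},4an^{-3}\}.
\]
Therefore $\rho(t_1)\le2n^{-3}$ for some $t_1\le CLt_0$.

At time $t_1$, the extreme copies agree everywhere with probability at least $1-2n^{-2}$, and then all copies agree. The number of updates up to time $t_1$ is Poisson with mean $nt_1$. So in discrete time all copies coalesce within $2nt_1$ steps with probability at least $3/4$, and $t_{\rm mix}(Y)\le2nt_1$.

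Repeating this over independent time blocks shows that the expected coalescence time is $O(nt_1)$ steps. Monotone coupling from the past returns an exact sample, using an expected number of updates at most a constant times the expected coalescence time \cite{PW}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use a theorem of Thomas \cite{Thomas}. At any sufficiently low fixed temperature, the continuous-time Gibbs sampler for the zero-field Ising model on an $s\times s$ square with free boundary has spectral gap at most $Ce^{-cs}$.

Let $s=\lfloor\sqrt{(\log_2n)/2}\rfloor$, and place at least $n/(4s^2)$ disjoint $s\times s$ squares in the grid. Let the prior consist of independent copies of this Ising model on the squares, with independent uniform labels elsewhere. Each square is entirely erased with probability $2^{-s^2}\ge n^{-1/2}$, independently of the others. So with probability $1-o(1)$ some square is entirely erased.

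On that square the posterior equals the prior and is independent of the other pixels. The discrete-time sampler on the whole grid therefore has spectral gap $\gamma\le Ce^{-cs}/n$. The claim follows from $t_{\rm mix}\ge(1/\gamma-1)\log2$ \cite[Theorem 12.5]{LP}.
\end{proof}

\end{document}
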